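\documentclass{article}

\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{booktabs}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmicx,algpseudocode,algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PrivSprt}{\textnormal{\textsc{PrivSPRT}}}
\newcommand{\PrivStream}{\textnormal{\textsc{PrivStream}}}
\newcommand{\Exchange}{\textnormal{\textsc{Exchange}}}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
\newcommand{\Trunc}{\textnormal{\textsc{Trunc}}}
\newcommand{\Mint}{\textnormal{\textsc{Mint}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
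\newtheorem{definition}{Definition}

\begin{document}

\title{Private Sequential Analysis with Exact Error Rates:\\ Every Test, in Every Regular Parametric Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential test is designed around its error rates and its expected sample size, and the noise required for differential privacy changes both. Private sequential tests have therefore been built and calibrated one at a time, mostly for two simple hypotheses, and without the help of classical distribution theory.

We show that one mechanism privatizes all sequential procedures for a given model and leaves their distribution theory intact. The model may be any regular parametric family with a compact parameter set; it need not have a finite-dimensional sufficient statistic. The mechanism is R\'enyi differentially private at every order, on every input. It converts an i.i.d.\ stream with unknown parameter, online, into a stream with \emph{exactly the same law}. Any test run on the new stream has exactly its non-private power function. To publish $n$ observations, the mechanism reads $n+o(n)$ records in expectation. At privacy level $\eps$, the excess is $O(\eps^{-2}\log^2 n)$ when the log-likelihood has bounded derivatives and $O(\eps^{-2}\log^3 n)$ for a Gaussian mean, and we prove that both orders are optimal. We also show that the result fails under pure differential privacy, with a non-random sample size, and in nonparametric models.
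\end{abstract}

\section{Introduction}

A sequential test decides after each observation whether to collect another. The best known example is Wald's Sequential Probability Ratio Test (SPRT) \cite{Wal45}, which minimizes the expected sample size under both of two simple hypotheses \cite{WW48}. Applications call for many other designs, including truncated tests, group sequential boundaries, tests with nuisance parameters, and confidence intervals computed after stopping. Each design is judged by its operating characteristic (OC) function, which gives the probability of each decision, and by its average sample number (ASN) function, which gives the expected sample size. In a clinical trial, both are worked out before the first patient is enrolled.

These designs do not protect the participants. The fact that a trial has stopped can reveal the outcome of its last patient. Differential privacy \cite{DMNS06} rules out such disclosures, provided that the guarantee covers the sample size as well as the decision.

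Zhang, Mei and Cummings \cite{ZMC22} asked for private sequential tests that perform well on the OC and ASN criteria. Their algorithm \PrivSprt\ adds Gaussian noise to a truncated log-likelihood ratio and to Wald's thresholds, and is analyzed under R\'enyi differential privacy (RDP). They identified the main obstacle: the perturbed statistic is neither a log-likelihood ratio nor a random walk, so change of measure and Wald's identity no longer apply directly. Their error bounds contain terms that do not vanish as the thresholds grow, their privacy bound involves moments of the stopping time, and their thresholds are set by simulation. The same obstacle arises whenever noise is added to a classical design.

This paper removes the obstacle for all designs at once. We privatize the data stream without changing its distribution. The statistician then runs the classical procedure with its classical thresholds, and every classical formula for that procedure remains true.

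\subsection{Our contribution}

We give an online algorithm, \PrivStream, that reads sensitive records and publishes synthetic observations $Y_1,Y_2,\ldots$. It applies to every \emph{regular} model (Definition~\ref{def.reg}). This class includes exponential families, smooth families such as the Cauchy, and any two simple hypotheses whose log-likelihood ratio has finite third moments. The parameter must lie in a known compact set.

The whole infinite transcript, including the number of records read at each step, is $(\alpha,\alpha\eps^2/2)$-RDP for every $\alpha>1$ (Theorem~\ref{thm.priv}). If the records are i.i.d.\ from $f_\theta$, then so are the $Y_t$, with no approximation error (Theorem~\ref{thm.exact}). A procedure that needs $N$ observations on average without privacy needs $N+o(N)$ records with privacy, and the excess is polylogarithmic in the usual models (Theorem~\ref{thm.sample}). In particular, there is a private test with exactly the error rates of the SPRT whose two expected sample sizes are first-order optimal among all tests (Corollary~\ref{cor.sprt}). A lower bound (Theorem~\ref{thm.lower}) shows that the excess has the best possible order in each of the models of Table~\ref{tbl.rates}.

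The main idea is to give the Gaussian noise a mean that depends on the unknown parameter. With the right mean, the noise behaves like additional data, and the noisy log-likelihood is a sufficient statistic for the data and the noise together. We can then redraw both from their conditional law. This yields exact synthetic data, and it also returns the noise variable in its original distribution, ready to be used again. Since the parameter is unknown, such noise has to be made from real records. Because it is reused, few records are needed.

\subsection{Related work}

Canonne et al.\ \cite{CKM19} characterized private tests of simple hypotheses with a fixed sample size. Following \cite{ZMC22}, Michel, Basu and Kaufmann \cite{MBK25} gave a private SPRT calibrated to prescribed error bounds, and a lower bound under pure differential privacy. Their RDP guarantee for Gaussian noise also depends on the stopping time. Jacobsen et al.\ \cite{JGB26} found the optimal growth rate of purely private e-values, and gave e-processes that are optimal up to a constant factor. These papers treat two simple hypotheses and construct new tests for them.

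Our result is closest to work on private sampling, which began with \cite{RSSS21}. Ghazi et al.\ \cite{GHKM23} observed that for Gaussian data the privacy noise can double as sampling noise. Cheu and Nayak \cite{CN24} studied the release of many samples, and Zare Moayedi, Yassaee and Ebrahimi \cite{ZYE26} did so for Gaussians by sharing records across outputs and resampling given sufficient statistics. Afzali et al.\ \cite{AAB26} obtain a private sampler from any non-private learner. For general parametric models, Awan and Cai \cite{AC20} construct private synthetic data with asymptotically efficient estimators, and give evidence that its law approaches the true one. To our knowledge, the guarantees in this line of work concern databases of fixed size and allow an error in distribution. An error in total variation says nothing about Type~I errors below the tolerance, and it does not control expected stopping times. With a fixed sample size, even exact unbiasedness can be impossible \cite{KMR23}.

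We use several existing tools. The noise is arranged as in the binary tree mechanism \cite{DNPR10,CSS11}, and Gaussian noise for functions is from \cite{HRW13}. Splitting a Gaussian variable into independent parts is an instance of data thinning \cite{NDGW24}. Gaussian privacy noise is also cancelled exactly, in a different way, in private penalty MCMC \cite{Yil16}. Our exact sampler builds on Bernoulli factories \cite{KO94,NP05} and randomized telescoping sums \cite{RG15,JT15}. The lower bound combines a fingerprinting argument \cite{BUV14,CWZ23} with the spectrum of the prefix-sum matrix, which was used for continual counting in \cite{HUU23}.

\section{Preliminaries}

Section~\ref{s.seq} describes the statistical setting, and Section~\ref{s.dp} collects the facts about privacy that we need.

\subsection{Sequential hypothesis testing}\label{s.seq}

Records $x_1,x_2,\ldots$ take values in a standard Borel space $\mathcal X$. Under $\Pr_\theta$ they are i.i.d.\ with density $f_\theta$. A \emph{sequential procedure} is a stopping time $T\ge1$ together with an output $d$ computed from the first $T$ observations. Both may be randomized. The SPRT of $f_0$ against $f_1$, with thresholds $a,b>0$, stops when $\sum_{i\le t}\log(f_1(x_i)/f_0(x_i))$ first leaves $(-a,b)$ and decides according to the side of exit.

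\begin{theorem}[Optimality of the SPRT \cite{WW48}]\label{thm.ww}
Among all sequential tests with finite expected sample sizes whose Type~I and Type~II errors are at most those of a given SPRT, that SPRT minimizes both $\E_0[T]$ and $\E_1[T]$.
\end{theorem}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2$ or $\R^n$.

\begin{definition}[Regular model]\label{def.reg}
Let $B\subset\R^k$ be compact and convex with nonempty interior, and let $\Theta\subseteq B$. The model $\{f_\theta:\theta\in\Theta\}$ is \emph{regular} if it extends to a family of probability densities $f_\theta$, $\theta\in B$, with respect to some $\sigma$-finite measure $\nu$, such that:
\begin{enumerate}
\item[(R1)] $f_\theta(x)=\exp\langle\eta(\theta),\phi(x)\rangle$, where $\phi:\mathcal X\to\ell^2$ is measurable and the coordinates of $\eta$ satisfy $\sum_j\|\eta_j\|_{C^3(B)}<\infty$.
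\item[(R2)] $\int s^3f^*\,d\nu<\infty$, where $s(x)=1+\|\phi(x)\|$ and $f^*=\max_{\theta\in B}f_\theta$.
\item[(R3)] There are a bounded statistic $\psi:\mathcal X\to\R^{k'}$ and a $C^3$ map $\vartheta:\R^{k'}\to B$ with $\vartheta(\E_\theta\psi)=\theta$ for all $\theta\in\Theta$.
\end{enumerate}
\end{definition}

Since $\phi$ may have infinitely many coordinates, (R1) is only a smoothness condition. The following is proved in Appendix~\ref{app.models}.

\begin{proposition}\label{prop.models}
The following models are regular.
\begin{enumerate}
\item[(i)] Two distinct positive densities $f_0,f_1$ such that $|\log(f_1/f_0)|^3$ is integrable under both. Here $s\le2+|\log(f_1/f_0)|$.
\item[(ii)] A minimal exponential family, with $\Theta$ a compact subset of the interior of the natural parameter space. Here $\phi$ is the sufficient statistic with a constant appended.
\item[(iii)] A family of positive densities that is identifiable, with nonsingular Fisher information, on a compact set $\Theta\subset\operatorname{int}B$, and that satisfies the following condition. On a bounded convex open set containing $B$, the map $\theta\mapsto\log f_\theta(x)$ is $C^{k+4}$, with derivatives of orders $1$ to $k+4$ bounded by $s_0(x)\ge1$, and $\int s_0^3f^*\,d\nu<\infty$. Here $s=O(s_0)$.
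\end{enumerate}
\end{proposition}

We fix a regular model, and $C$ denotes a constant that depends only on the model and may change from line to line. By (R1), $|\partial_\theta^jf_\theta|\le(Cs)^{|j|}f_\theta$ for multi-indices $1\le|j|\le3$. We measure the tails of the model by
\[
\tau(A)=\int_{\{s>A\}}s^3f^*\,d\nu ,
\]
which tends to $0$ as $A\to\infty$.

\subsection{Differential privacy}\label{s.dp}

Two streams in $\mathcal X^{\mathbb N}$ are \emph{neighbors} if they agree at all but one position. For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$, with value $\infty$ unless $P\ll Q$.

\begin{definition}[Differential privacy and RDP \cite{DMNS06,Mir17}]
Let $P$ and $Q$ be the output laws of an algorithm on two neighbors. The algorithm is $\eps$-DP if $P\le e^\eps Q$ for all neighbors. It is $(\alpha,\rho)$-RDP if $D_\alpha(P\|Q)\le\rho$ for all neighbors.
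\end{definition}

\begin{theorem}[Basic facts \cite{vEH14,BS16,Mir17}]\label{thm.facts}
Post-processing does not increase $D_\alpha$, and $\exp((\alpha-1)D_\alpha)$ is jointly convex. An $\eps$-DP algorithm is $(\alpha,\alpha\eps^2/2)$-RDP for all $\alpha>1$. If $P$ and $Q$ are countable products of Gaussian laws with common variances $\sigma_j^2$ and means that differ by $h_j$, then $D_\alpha(P\|Q)=\frac\alpha2\sum_jh_j^2/\sigma_j^2$.
\end{theorem}

\begin{definition}[Exact simulator]
A \emph{simulator} is a randomized algorithm that reads records in order and publishes $Y_1,Y_2,\ldots\in\mathcal X$. Let $M_n$ be the number of records read when $Y_n$ is published, where $n\le M_n<\infty$. The \emph{transcript} is $(M_n,Y_n)_{n\ge1}$, and privacy always refers to the transcript. The simulator is \emph{exact} if, for every $\theta\in\Theta$, the $Y_n$ are i.i.d.\ with density $f_\theta$ under $\Pr_\theta$.
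\end{definition}

Throughout, $0<\eps\le1$.

\section{Private Sequential Analysis}

We describe \PrivStream\ in Section~\ref{s.algo} and state its guarantees in Section~\ref{s.thm}.

\subsection{\PrivStream\ algorithm}\label{s.algo}

The algorithm is assembled from four subroutines. The lemmas of this subsection are proved in Appendix~\ref{app.blocks}.

\paragraph{Tokens.}
A \emph{token of weight $v$} is a random element of $\R^{\mathbb N}$ whose law under $\Pr_\theta$ is $\Nor(v\eta(\theta),vI)$, for every $\theta\in\Theta$. Independent tokens can be added, and their weights add. A token $R$ of weight $U$ can also be split without knowledge of $\theta$. For $0<v<U$, let
\begin{equation}\label{eq.split}
W=\frac vU R+\xi,\qquad \xi\sim\Nor\big(0,\,v(1-v/U)I\big).
\end{equation}
Computing means and covariances shows that $W$ and $R-W$ are independent tokens of weights $v$ and $U-v$. The noise $\xi$ is fresh whatever the input stream is, and it will provide the privacy.

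For $\Sigma\in\R^{\mathbb N}$, the subroutine $\Exchange_{n,v}(\Sigma)$ draws $Y=(Y_1,\ldots,Y_n)$ from the $\nu^n$-density proportional to
\begin{equation}\label{eq.exchange}
\exp\Big(\frac{\langle\Sigma,\Phi(y)\rangle}{v}-\frac{\|\Phi(y)\|^2}{2v}\Big),\qquad \Phi(y)=\sum_{i=1}^n\phi(y_i),
\end{equation}
and returns $(Y,\Sigma-\Phi(Y))$. Here $\langle\Sigma,h\rangle$ is the limit of the partial sums, or $0$ if there is no limit. If \eqref{eq.exchange} cannot be normalized, $Y$ is set to a fixed value.

\begin{lemma}[Exchange]\label{lem.exchange}
Let $Z=(Z_1,\ldots,Z_n)$ be i.i.d.\ from $f_\theta$, and let $G$ be an independent token of weight $v$. Then $\Exchange_{n,v}(G+\Phi(Z))$ has the same law as $(Z,G)$.
\end{lemma}

\paragraph{Exact sampling.}
Tokens must be made from records. The next lemma produces one exact draw from any law that depends smoothly on $\theta$.

\begin{lemma}[Private exact sampler]\label{lem.sample}
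Let $q_\theta$, $\theta\in B$, be positive probability densities on some space, $C^3$ in $\theta$. Suppose that for a function $\beta\ge1$ and a constant $\Lambda$,
\[
|\partial_\theta^jq_\theta|\le\beta^{|j|}q_\theta\quad(1\le|j|\le3),\qquad
\int\beta^3\max_\theta q_\theta\le\Lambda,\qquad \int\min_\theta q_\theta\ge\frac1\Lambda .
\]
Then there is an algorithm $\Sample_\eps$ that draws a count $K\ge1$ independently of the data, reads $K$ records, and returns a value with density $q_\theta$ under $\Pr_\theta$ for every $\theta\in\Theta$. It is $\eps$-DP given $K$, and $\E[K]\le C_\Lambda/\eps$, where $C_\Lambda$ depends only on $\Lambda$ and the model. The hypotheses hold for tokens of weight one.
\end{lemma}

\paragraph{Truncation.}
As in \cite{CKM19,ZMC22}, we truncate to bound the sensitivity. We undo the resulting bias by an occasional call to the sampler.

\begin{lemma}[Unbiased truncation]\label{lem.trunc}
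There is a constant $A_0$ such that for every $A\ge A_0$ there is an algorithm $\Trunc(A)$ with the following properties. It tosses a coin that is independent of the data. It then either returns the output of a run of $\Sample_\eps$, or reads one record and returns a value $Z$ with $\|\phi(Z)\|\le A$. Its output has density $f_\theta$ under $\Pr_\theta$ for every $\theta\in\Theta$, and it reads at most $1+C\tau(A)/\eps$ records in expectation.
\end{lemma}

\paragraph{Making tokens.}
With $\Sample_\eps$, each unit of token weight costs $O(1/\eps)$ records. The subroutine \Mint\ lowers this to $O(1)$ by running the sampler on data that are already private. Fix $A_*\ge A_0$ with $\tau(A_*)\le\eps$, and let $v_*=\lceil8A_*^2/\eps^2\rceil$. \Mint\ keeps a reserve token $G$ of weight $2v_*$. At the first call, $G$ is initialized as the sum of $2v_*$ unit tokens from $\Sample_\eps$. Each call proceeds as follows.
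\begin{enumerate}
\item Draw the counts for $2v_*$ runs of $\Sample_1$ for the unit token, and let $n$ be their sum.
\item Obtain $Z=(Z_1,\ldots,Z_n)$ from $n$ calls to $\Trunc(A_*)$.
\item Let $(Y',G')=\Exchange_{n,v_*}\big(G/2+\xi+\Phi(Z)\big)$, where $\xi\sim\Nor(0,v_*I/2)$.
\item Complete the $2v_*$ runs, using $Y'$ in place of records. Add the first $v_*$ outputs to $G'$ to form the new reserve. Return the sum of the other $v_*$ outputs.
\end{enumerate}

\paragraph{The main loop.}
Let $\low(t)$ be the largest power of two that divides $t$, and let $I_t=\{t-\low(t)+1,\ldots,t\}$. The \emph{parent} of $t$ is $t+\low(t)$, and $\ch(t)$ is the set of children of $t$. The sets $I_c$ with $c\in\ch(t)$ partition $I_t\setminus\{t\}$. Given truncation levels $A_0\le A_1\le A_2\le\cdots$, put $r(t)=1+\lceil\log_2t\rceil$ and
\[
v_t=\frac{24A_t^2}{\eps^2}\cdot
\begin{cases}r(t)^2&\text{if $t\in\{1,2,4,8,\ldots\}$,}\\ r(t)&\text{otherwise.}\end{cases}
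\]
Algorithm~\ref{alg.main} maintains a token $R$ of weight $U$, which we call the pool. At time $t$ it withholds a part $W_t$ of the pool, and it returns that part at the parent of $t$. All weights are deterministic.

\begin{algorithm}[h]
\caption{Private exact simulator: $\PrivStream(X,\eps,(A_t))$}\label{alg.main}
\begin{algorithmic}
\State \textbf{Input:} stream $X$, regular model, privacy parameter $\eps$, truncation levels $(A_t)$
\State Let $R=0$ and $U=0$
\For{$t=1,2,\ldots$}
\While{$U<2v_t$}
\State $R\gets R+\Mint()$ and $U\gets U+v_*$
\EndWhile
\State Let $W_t=(v_t/U)R+\xi_t$, where $\xi_t\sim\Nor(0,v_t(1-v_t/U)I)$
\State $R\gets R-W_t+\sum_{c\in\ch(t)}W_c$ and $U\gets U-v_t+\sum_{c\in\ch(t)}v_c$
\State Let $Z_t=\Trunc(A_t)$
\State $(Y_t,R)\gets\Exchange_{1,U}(R+\phi(Z_t))$
\State Publish $Y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results on privacy, error rates, and sample size}\label{s.thm}

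To privatize a sequential procedure $(T,d)$, we run it on $Y_1,Y_2,\ldots$ and stop reading records when it stops. The private procedure has sample size $M_T$.

\paragraph{Privacy.}
The noise $\xi_t$ leaves the pool at time $t$ and comes back at the parent of $t$. Consequently the main loop sees the $Z_t$ only through the noisy sums $\sum_{i\in I_t}\phi(Z_i)-\xi_t$ of a Gaussian tree mechanism. The proof is in Appendix~\ref{app.priv}.

\begin{theorem}[Privacy]\label{thm.priv}
\PrivStream\ is $(\alpha,\alpha\eps^2/2)$-RDP for every $\alpha>1$.
\end{theorem}

This is $\eps^2/2$-zero-concentrated differential privacy \cite{BS16}. The guarantee assumes nothing about the records and involves no stopping time. Any number of procedures may be run on the same output at no further privacy cost.

\paragraph{Error rates.}
Each step of the algorithm maps independent observations and tokens to independent observations and tokens. This gives the following result, proved in Appendix~\ref{app.exact}.

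\begin{theorem}[Error Rates]\label{thm.exact}
\PrivStream\ is an exact simulator. Hence, for every sequential procedure and every $\theta\in\Theta$, the joint law of $(T,Y_1,\ldots,Y_T,d)$ is the same as without privacy.
\end{theorem}

Thus every test keeps its OC function, every confidence sequence keeps its coverage, and every unbiased estimator stays unbiased. Change of measure, Wald's identities and overshoot calculations all apply to the published stream.

\paragraph{Sample size.}
Extra records are spent only on tokens and on undoing the truncation. The main loop never uses up token weight, so it needs only about as much as is withheld at one time. The proof is in Appendix~\ref{app.sample}.

\begin{theorem}[Sample Size]\label{thm.sample}
The law of $(M_n)$ does not depend on the input, and $m(n)=\E[M_n]$ satisfies
\begin{equation}\label{eq.size}
m(n)\le n+\frac{CA_n^2\log^2(2n)}{\eps^2}+\frac C\eps\sum_{t=1}^n\tau(A_t)+\frac{CA_*^2}{\eps^3}.
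\end{equation}
For every sequential procedure run on the output with $\Pr_\theta[T<\infty]=1$, we have $\E_\theta[M_T]=\E_\theta[m(T)]$.
\end{theorem}

To interpret the bound, write $N=\E_\theta[T]$. In every regular model, the choice $A_t=A_0t^{1/4}$ gives $m(n)=n+o(n)$. Therefore $\E_\theta[M_T]=N+o(N)$ as $N\to\infty$, uniformly over procedures and over $\theta\in\Theta$.

Lighter tails give more. If $s$ is bounded, take $A_t$ constant and set $p=2$. If $\tau(A)\le Ce^{-A^2/C}$, take $A_t=C\sqrt{\log 2t}$ and set $p=3$. If $\tau(A)\le Ce^{-A/C}$, take $A_t=C\log 2t$ and set $p=4$. With large enough constants, $\sum_t\tau(A_t)<\infty$ in each case. Since $x\mapsto\log^p(e^p+x)$ is concave, Jensen's inequality gives
\begin{equation}\label{eq.polylog}
\E_\theta[M_T]\le N+C\eps^{-2}\log^p(2N)+CA_*^2\eps^{-3}.
\end{equation}
Combining these bounds with Theorem~\ref{thm.ww} and Proposition~\ref{prop.models}(i) yields the following result for the testing problem of \cite{ZMC22}.

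\begin{corollary}[Private SPRT]\label{cor.sprt}
Let $f_0,f_1$ be as in Proposition~\ref{prop.models}(i). For all thresholds $a,b>0$, there is a sequential test that is $(\alpha,\alpha\eps^2/2)$-RDP for every $\alpha>1$ and has exactly the Type~I and Type~II errors of the SPRT. Let $N_i$ be the least expected sample size under $H_i$ among all tests, private or not, with no larger errors. Then the private test has expected sample size $N_i+o(N_i)$ under $H_i$, for both $i=0$ and $i=1$. Under any of the three tail conditions above, it satisfies \eqref{eq.polylog} with $N=N_i$.
\end{corollary}

When the number of observations is known in advance, the tree is unnecessary, and for bounded $s$ the excess does not grow with $n$.

\begin{proposition}[One release]\label{prop.batch}
For every $n$ and $A\ge A_0$, there is an algorithm that is $(\alpha,\alpha\eps^2/2)$-RDP for every $\alpha>1$ and outputs $n$ exactly i.i.d.\ observations from $f_\theta$. In expectation it reads at most $n+CA^2\eps^{-2}+Cn\tau(A)\eps^{-1}+CA_*^2\eps^{-3}$ records. If $s$ is bounded, a constant $A$ makes this $n+O(\eps^{-3})$.
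\end{proposition}

\paragraph{Lower bound.}
Online, the logarithms cannot be avoided. An exact simulator that wastes few records also wastes little Fisher information. The partial sums of the score along its output must then track those along its input, and privacy limits how closely they can do so.

Suppose that $\Theta$ contains a segment $\{\theta_0+he:|h|\le h_0\}$, with $e\ne0$ and $h_0>0$. Let $\zeta=\partial_h\log f_{\theta_0+he}|_{h=0}$ be the score, and let $\sigma^2=\E_{\theta_0}[\zeta^2]$. Conditions (R1) and (R2) give $\E_{\theta_0}[\zeta]=0$ and $\sigma<\infty$. Differentiating (R3) along the segment gives $\sigma>0$.

\begin{theorem}[Lower Bound]\label{thm.lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge\eps^{-8}$, and let $z\ge0$ satisfy $\Pr_{\theta_0}[|\zeta|\ge z]\ge2N^{-1/4}$. Then every exact simulator that is $(2,\eps^2)$-RDP satisfies
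\[
\frac1N\sum_{n=1}^N\E_{\theta_0}[M_n-n]\ \ge\ c\,\max\Big\{1,\frac{z^2}{\sigma^2}\Big\}\frac{\log^2N}{\eps^2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app.lower}, allows $M_n$ to depend on the data. The theorem concerns simulators, and a private test designed for one problem may have a smaller excess. We do not know whether the additive term of order $\eps^{-3}$ in \eqref{eq.size} is needed.

\section{Examples and Limitations}

Table~\ref{tbl.rates} evaluates Theorems~\ref{thm.sample} and~\ref{thm.lower} in standard models. In each row, a large multiple of the listed $A_t$ makes $\tau(A_t)$ summable. A small multiple of $A_N$ is an admissible $z$ for large $N$, using the score for the variance in the last model. So the two bounds have the same order.

\begin{table}[h]
\caption{Optimal order of the expected number of extra records, averaged over $n\le N$, as $N\to\infty$. The parameter set is compact, has nonempty interior, and avoids the boundary of the model.}\label{tbl.rates}
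\centering
\begin{tabular}{@{}lll@{}}
\toprule
Model & Order of $A_t$ & Extra records\\
\midrule
Bernoulli, multinomial, Cauchy or logistic location & $1$ & $\eps^{-2}\log^2N$\\
Gaussian mean & $\sqrt{\log t}$ & $\eps^{-2}\log^3N$\\
Poisson & $\log t/\log\log t$ & $\eps^{-2}\log^4N/(\log\log N)^2$\\
Exponential; Gaussian mean and variance & $\log t$ & $\eps^{-2}\log^4N$\\
\bottomrule
\end{tabular}
\end{table}

These are results about sample size. We have not optimized the constants or the running time, and we assume exact sampling from known laws. Tokens are finite-dimensional for exponential families and for two simple hypotheses, but in general they are infinite sequences. Exactness requires the model to be correct, although privacy does not.

\subsection{Testing on Bernoulli data}

Consider two fixed Bernoulli hypotheses, with both errors required to be at most $\gamma$. The SPRT takes $\Theta(\log(1/\gamma))$ observations on average. By \eqref{eq.polylog}, privacy adds $O(\eps^{-2}(\log\log(1/\gamma))^2+\eps^{-3})$ records. If $\Theta$ is an interval containing both hypotheses, the OC function is also preserved at all intermediate success probabilities.

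\subsection{Testing on Gaussian data}

For a Gaussian mean, the leading term of the excess becomes $\eps^{-2}(\log\log(1/\gamma))^3$. If the variance is unknown too, we may take $\Theta$ to correspond to any compact set of means and positive variances. The sequential $t$-test then becomes private with its exact size and power on that set, and \eqref{eq.polylog} holds with $p=4$.

\subsection{Using pure privacy, fixed sample sizes, or larger models}

Four features of our setting cannot simply be dropped. The proof is in Appendix~\ref{app.limits}.

\begin{proposition}\label{prop.limits}
Consider an exact simulator.
\begin{enumerate}
\item[(a)] If it is $\eps$-DP, then $\E_\theta[M_n]\ge nD_{KL}(f_\theta\|f_{\theta'})/\eps$ for all $\theta,\theta'\in\Theta$. So for small $\eps$ the excess is at least linear in $n$.
\end{enumerate}
Suppose instead that it is $(2,\eps^2)$-RDP.
\begin{enumerate}
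\item[(b)] The model cannot be $\{\Nor(\theta,1):\theta\in\R\}$.
\item[(c)] If the model is a nondegenerate interval of Bernoulli laws, then $M_1$ is unbounded.
\item[(d)] If the model consists of all densities $f$ on $[0,1]$ with $\|f-1\|_{C^r}\le1/2$, for some $r$, then $\E[M_1]=\infty$ under the uniform law.
\end{enumerate}
\end{proposition}

\appendix

\section{Omitted Proofs}

We first establish the properties of the subroutines, and then prove the main theorems in order.

\subsection{Proofs for the subroutines}\label{app.blocks}

\begin{proof}[Proof of Lemma~\ref{lem.exchange}]
Write $\eta=\eta(\theta)$ and $\Sigma=G+\Phi(Z)$. Given $Z=y$, the law of $\Sigma$ is $\Nor(v\eta+\Phi(y),vI)$, and its mean lies in $\ell^2$. By the Cameron--Martin formula, the density of $(Z,\Sigma)$ with respect to $\nu^n\otimes\Nor(0,vI)$ is
\begin{multline*}
e^{\langle\eta,\Phi(y)\rangle}\exp\Big(\frac{\langle\Sigma,v\eta+\Phi(y)\rangle}{v}-\frac{\|v\eta+\Phi(y)\|^2}{2v}\Big)\\
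=\exp\Big(\langle\Sigma,\eta\rangle-\frac{v\|\eta\|^2}2\Big)\exp\Big(\frac{\langle\Sigma,\Phi(y)\rangle}{v}-\frac{\|\Phi(y)\|^2}{2v}\Big)
\end{multline*}
almost everywhere. The first factor on the right does not involve $y$. So for every $\theta$, \eqref{eq.exchange} can be normalized for almost every $\Sigma$ and gives the conditional law of $Z$ given $\Sigma$. Hence $(Y,\Sigma)$ has the law of $(Z,\Sigma)$, and $(Y,\Sigma-\Phi(Y))$ has the law of $(Z,G)$.
\end{proof}

The sampler rests on an unbiased estimator that is nonnegative and stable on every input. Let $N$ be a random element of $\{4,8,16,\ldots\}$, independent of the data, with probabilities $w_N\propto N^{-3/2}$. Since $N$ ranges over powers of two, $\E[N]<\infty$.

\begin{lemma}\label{lem.est}
Let $g\in C^3(B)$ be positive, with $|\partial^jg|\le\beta^{|j|}g$ for $1\le|j|\le3$ and some $\beta\ge1$. There is a statistic $\hat g(x_1,\ldots,x_N)$ such that $\E_\theta[\hat g]=g(\theta)$ for all $\theta\in\Theta$. For every $N$ and every input, $0\le\hat g\le C\beta^3\max_Bg$, and $\hat g(x)\le C\hat g(x')$ whenever $x$ and $x'$ differ in one record.
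\end{lemma}

\begin{proof}
Let $F=g\circ\vartheta$. On the bounded convex hull of the range of $\psi$, the chain rule gives $|\partial^jF|\le C\beta^{|j|}F$ for $1\le|j|\le3$. In particular, $\log F$ is $C\beta$-Lipschitz there.

Fix any $N\ge\beta^2$ records. Let $\bar\psi$ be the mean of $\psi$ over them, and let $S$ be its sample covariance, with denominator $N-1$. For $n\in\{N/4,N/2,N\}$, let $\bar\psi+\Delta$ be the mean over a uniformly random subset of size $n$, and let $F_{n,N}$ be the average of $F(\bar\psi+\Delta)$ over that subset. Then $\Delta$ has mean zero and covariance $(1/n-1/N)S$. Hoeffding's inequality holds for sampling without replacement \cite{Hoe63}, and gives $\Pr[\|\Delta\|>u]\le Ce^{-nu^2/C}$.

The remainder in the second-order Taylor expansion of $F$ at $\bar\psi$ is at most $C\beta^3\|\Delta\|^3e^{C\beta\|\Delta\|}F(\bar\psi)$. Averaging it with the tail bound, and using $N\ge\beta^2$, we obtain
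\[
F_{n,N}=F(\bar\psi)\Big[1+\Big(\frac1n-\frac1N\Big)h+O\big((\beta^2/N)^{3/2}\big)\Big],
\qquad h=\frac{\tr(\nabla^2F(\bar\psi)S)}{2F(\bar\psi)}=O(\beta^2),
\]
uniformly over the records. Define
\[
J_N=2F_{N,N}-F_{N/2,N},\qquad J'_N=2F_{N/2,N}-F_{N/4,N}.
\]
Both equal $F(\bar\psi)[1-h/N+O((\beta^2/N)^{3/2})]$.

Let $N_0$ be the least power of two with $N_0\ge C_0\beta^2$, and let $\delta_N=(N_0/(2N))^{3/2}$. If the constant $C_0\ge4$ is large enough, then for all $N\ge N_0$,
\[
|J_N-F(\bar\psi)|\le\tfrac14F(\bar\psi),\qquad |J_N-J'_N|\le\tfrac14\delta_NF(\bar\psi).
\]
For such $N$, put
\[
z_N=(1-\delta_N)J_N-(1-\delta_{N/2})J'_N=(2^{3/2}-1)\delta_NJ_N+(1-\delta_{N/2})(J_N-J'_N).
\]
Since $0\le\delta_{N/2}\le1$, we have on every input
\begin{equation}\label{eq.sandwich}
\delta_NF(\bar\psi)\le z_N\le3\delta_NF(\bar\psi).
\end{equation}
Set $\hat g=z_N/w_N$ if $N\ge N_0$, and $\hat g=0$ otherwise. The bounds on $\hat g$ follow from \eqref{eq.sandwich} and $\delta_N/w_N\le C\beta^3$. Changing one record multiplies $F(\bar\psi)$ by at most $e^{C\beta/N}\le C$, so \eqref{eq.sandwich} also gives the stability claim.

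Under $\Pr_\theta$, the mean of $F_{n,N}$ depends only on $n$. Call it $\mu_n$, and let $\lambda_n=2\mu_n-\mu_{n/2}$. Then
\[
\E_\theta[z_N]=(1-\delta_N)\lambda_N-(1-\delta_{N/2})\lambda_{N/2}.
\]
Because $\delta_{N_0/2}=1$, the sum over $N\ge N_0$ telescopes to $\lim_N\lambda_N$. By the law of large numbers, bounded convergence and (R3), this limit is $F(\E_\theta\psi)=g(\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.sample}]
Let $q^*=\max_\theta q_\theta$, $q_*=\min_\theta q_\theta$ and $\gamma=\int q_*$, so that $1/\Lambda\le\gamma\le1$. For $0\le\delta\le\gamma/2$, define the probability densities
\[
g_\theta=\frac{q_\theta-\delta q_*/\gamma}{1-\delta}.
\]
They satisfy $q_\theta/2\le g_\theta\le2q_\theta$ and $|\partial^j_\theta g_\theta|\le(2\beta)^{|j|}g_\theta$. For each $y$, Lemma~\ref{lem.est} gives an estimator $\hat g_y$ of $g_\theta(y)$, and its formula is measurable in $y$. We have $\hat g_y\le C_1\beta(y)^3q^*(y)$, where $C_1\ge1$ does not depend on $\delta$. Let $V=2C_1\beta^3q^*$ and $L=\int V$, so that $2\le L\le2C_1\Lambda$. Now fix $n_0=\lceil L\log(2\Lambda)\rceil$ and $\delta=(1-1/L)^{n_0}$. This $\delta$ is at most $\gamma/2$, as required.

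A \emph{trial} draws $N$, reads $N$ fresh records, draws $y$ from the density $V/L$, and accepts $y$ with probability $\hat g_y/V(y)\le1/2$. Under $\Pr_\theta$, the accepted value has sub-probability density $g_\theta/L$. We run all of $n_0$ independent trials and return the first accepted value. If there is none, we return a draw from $q_*/\gamma$. The output has density $(1-\delta)g_\theta+\delta q_*/\gamma=q_\theta$. The counts of all the trials can be drawn in advance.

Given the counts and the proposals, one record affects one trial. It changes the acceptance probability by at most a constant factor, and the rejection probability by at most a factor of $2$. So it changes the output law by at most a constant factor $C_2$.

To reduce this factor, choose each input of each trial uniformly from its own batch of $\ell=\lceil C_2/\eps\rceil$ records. This does not affect exactness. Fix the counts, and let $P$ and $Q$ be the output laws on two neighbors. Let $P_1$ be the first of these laws given that the differing record is chosen. Since $Q$ is a mixture over the choice made in that batch, $P_1\le C_2Q$. The two runs agree when the differing record is not chosen, so $P\le Q+P_1/\ell\le e^\eps Q$. The expected number of records is $n_0\ell\,\E[N]\le C_\Lambda/\eps$.

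Finally, a unit token has density $q_\theta(G)=\exp(\sum_j\eta_j(\theta)G_j-\|\eta(\theta)\|^2/2)$ with respect to $\Nor(0,I)$. Let $\beta_0(G)=\sum_j\|\eta_j\|_{C^3(B)}|G_j|$. By (R1) and Jensen's inequality, $\beta_0$ has all exponential moments under $\Nor(0,I)$. On the set where $\beta_0$ is finite, $\log q_\theta$ is $C^3$, and it and its first three derivatives are bounded by $\beta_0+C$. So the hypotheses hold with $\beta=C(1+\beta_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.trunc}]
Let $f_*=\min_{\theta\in B}f_\theta$, which is positive. Choose $A_0$ so that $g=f_*\one\{s\le A_0\}$ has integral $\gamma>0$. The \emph{direct branch} reads a record $x$. It returns $x$ if $s(x)\le A$, and otherwise returns a draw from $g/\gamma$. With $\pi_\theta=\Pr_\theta[s>A]$, its output has density $f_\theta\one\{s\le A\}+\pi_\theta g/\gamma$.

Let $\lambda=\min\{1,2\tau(A)/\gamma\}$. If $\lambda=0$, the direct branch is already exact. Otherwise, use the direct branch with probability $1-\lambda$, and with probability $\lambda$ run $\Sample_\eps$ for
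\[
q_\theta=f_\theta\one\{s\le A\}+\frac1\lambda f_\theta\one\{s>A\}-\frac{(1-\lambda)\pi_\theta}{\lambda\gamma}\,g .
\]
This function integrates to one, and the mixture of the two branches is $f_\theta$.

It remains to check the hypotheses of Lemma~\ref{lem.sample}. We have $\pi_\theta\le\tau(A)$, and by dominated convergence $\pi_\theta$ is $C^3$ with derivatives bounded by $C\tau(A)$. The subtracted term vanishes if $\lambda=1$. If $\lambda<1$, it is at most $f_\theta/2$, and its derivatives are bounded by $Cf_\theta$. Hence $q_\theta\ge f_\theta/2$ and $|\partial^j_\theta q_\theta|\le(Cs)^{|j|}q_\theta$. Also $\int s^3\max_\theta q_\theta\,d\nu\le\int s^3f^*\,d\nu+\tau(A)/\lambda\le C$. So Lemma~\ref{lem.sample} applies with $\Lambda$ independent of $A$, and the expected number of records is at most $1+C\lambda/\eps$.
\end{proof}

\subsection{Proof of privacy}\label{app.priv}

\begin{proof}[Proof of Theorem~\ref{thm.priv}]
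Call the counts of all runs of \Sample, together with the coins that select the branches of \Trunc, the \emph{schedule}. Its law does not depend on the input. It determines $(M_n)$ and the subroutine that reads each record, and no record is read twice. By joint convexity, it suffices to bound $D_\alpha$ for two neighbors given the schedule.

Suppose first that the differing record is read by a run of $\Sample_\eps$. The transcript depends on this record only through the output of that run, which is $\eps$-DP. The bound follows from Theorem~\ref{thm.facts}.

Otherwise the record is read by the direct branch of some call $\Trunc(A)$. Use the same coins on both inputs for the initial reserve and for all calls to \Trunc, and condition on these coins. The initial reserve and all outputs of \Trunc\ then agree on the two inputs, except for one output, whose image under $\phi$ moves by at most $2A$.

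Consider the noisy sums $\xi+\Phi(Z)$ formed by the calls to \Mint, and the noisy sums
\[
H_t=\sum_{i\in I_t}\phi(Z_i)-\xi_t\qquad(t\ge1)
\]
for the main loop. They are independent Gaussian sequences with fixed covariances. We claim that the transcript is a post-processing of them.

The outputs of \Mint\ are computed from the initial reserve and the noisy sums of \Mint. For the main loop, let $R_t$ and $U_t$ be the pool and its weight just before $W_t$ is drawn. Since the sets $I_c$, $c\in\ch(t)$, partition $I_t\setminus\{t\}$, the argument of \Exchange\ at time $t$ is
\[
R_t-W_t+\sum_{c\in\ch(t)}W_c+\phi(Z_t)
=\Big(1-\frac{v_t}{U_t}\Big)R_t+\sum_{c\in\ch(t)}\frac{v_c}{U_c}R_c+H_t-\sum_{c\in\ch(t)}H_c .
\]
Both $Y_t$ and $R_{t+1}$ are computed from this argument, the outputs of \Mint, and fresh coins. The claim follows by induction on $t$.

If the differing output of \Trunc\ belongs to a call to \Mint, it shifts one noisy sum. Theorem~\ref{thm.facts} gives
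\[
D_\alpha\le\frac\alpha2\cdot\frac{(2A_*)^2}{v_*/2}\le\frac{\alpha\eps^2}2 .
\]

Suppose instead that it is $Z_i$ in the main loop. It then shifts each $H_t$ with $i\in I_t$ by at most $2A_i\le2A_t$. Since $U_t\ge2v_t$, the noise in $H_t$ has variance at least $v_t/2$ in each coordinate. Distinct $t$ with $i\in I_t$ have distinct values of $\low(t)$. If such a $t$ is not a power of two, then $I_t\subset(2^{r(t)-2},2^{r(t)-1}]$, and so $r(t)=r(i)$. There are therefore at most $r(i)$ such $t$. The powers of two have distinct values of $r(t)$. Hence
\[
D_\alpha\le\frac\alpha2\sum_{t:\,i\in I_t}\frac{8A_t^2}{v_t}\le\frac{\alpha\eps^2}{6}\Big(1+\sum_{r\ge1}\frac1{r^2}\Big)\le\frac{\alpha\eps^2}2 .\qedhere
\]
\end{proof}

\subsection{Proof of error rates}\label{app.exact}

\begin{proof}[Proof of Theorem~\ref{thm.exact}]
Fix $\theta\in\Theta$. In this proof we do not condition on the schedule. Each call to \Trunc\ or $\Sample_\eps$ uses fresh coins and unread records, and the position of the first unread record is independent of the data. So its output has the law given in Lemma~\ref{lem.trunc} or Lemma~\ref{lem.sample}, independently of everything before the call.

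We show that the following invariant holds after each call to \Mint\ and each update of the pool. The published observations, the pool, the tokens $W_c$ not yet returned, and the reserve are mutually independent. The observations have density $f_\theta$, and the other variables are tokens of their stated weights. Each operation acts on some of these variables and on fresh independent ones. It therefore suffices to check the joint law of its outputs.

Consider a call to \Mint, and condition on the counts drawn in its first step. By \eqref{eq.split}, $G/2+\xi$ is a token of weight $v_*$, and it is independent of $Z$. By Lemma~\ref{lem.exchange}, $Y'$ is i.i.d.\ from $f_\theta$ and $G'$ is an independent token of weight $v_*$. This holds for every value of the counts, so $G'$ is independent of the counts and $Y'$ together. By Lemma~\ref{lem.sample}, the last step produces $2v_*$ independent unit tokens that are independent of $G'$. So the new reserve and the returned value are independent tokens of weights $2v_*$ and $v_*$.

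In the main loop, adding tokens preserves the invariant, and so does the split \eqref{eq.split}. The pair $(Z_t,R)$ then consists of an observation and an independent token of weight $U$. By Lemma~\ref{lem.exchange}, so does the pair $(Y_t,R)$ that replaces it. Hence $Y_1,\ldots,Y_t$ are i.i.d.\ from $f_\theta$ for every $t$.
\end{proof}

\subsection{Proof of sample size}\label{app.sample}

\begin{proof}[Proof of Theorem~\ref{thm.sample}]
Let $\bar v_t=24A_t^2r(t)^2/\eps^2$, which is nondecreasing in $t$. At the start of step $t$, the tokens not yet returned are the $W_c$ with $c<t\le c+\low(c)$. There is at most one such $c$ for each value of $\low(c)$, so there are at most $r(t)$ of them. At most one is a power of two. Their total weight is therefore at most $2\bar v_t$.

The weights of the pool and of these tokens add up to the total weight delivered by \Mint. A call to \Mint\ at step $t$ occurs only when $U<2v_t\le2\bar v_t$, and so only when this total is below $4\bar v_t$. Thus there are at most $1+4\bar v_n/v_*$ calls in the first $n$ steps.

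Each call invokes $\Trunc(A_*)$ at most $Cv_*$ times in expectation. Each invocation reads at most $C$ records in expectation, because $\tau(A_*)\le\eps$. The initial reserve costs at most $Cv_*/\eps$. Hence \Mint\ reads at most $C\bar v_n+Cv_*/\eps$ records in expectation. The calls $\Trunc(A_t)$ with $t\le n$ read at most $n+C\eps^{-1}\sum_{t\le n}\tau(A_t)$. Adding the two gives \eqref{eq.size}.

Let $M_0=0$. The number of calls to \Mint\ at step $t$ is deterministic, so $M_t-M_{t-1}$ is a function of coins drawn at step $t$. It is therefore independent of the event $\{T\ge t\}$, which depends only on $Y_1,\ldots,Y_{t-1}$ and the coins of the procedure. Thus
\[
\E_\theta[M_T]=\sum_{t\ge1}\Pr\nolimits_\theta[T\ge t]\,\big(m(t)-m(t-1)\big)=\E_\theta[m(T)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.batch}]
Add up outputs of \Mint\ until the sum is a token $R$ of weight $2v\ge16A^2/\eps^2$. Obtain $Z$ from $n$ calls to $\Trunc(A)$. Publish the observations returned by $\Exchange_{n,v}(R/2+\xi+\Phi(Z))$, where $\xi\sim\Nor(0,vI/2)$. Exactness follows from \eqref{eq.split} and Lemma~\ref{lem.exchange}. The proof of Theorem~\ref{thm.priv} applies with the single sum $\xi+\Phi(Z)$ in place of the $H_t$, since $(2A)^2/(v/2)\le\eps^2$. The records are counted as in the preceding proof.
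\end{proof}

\subsection{Proof of the lower bound}\label{app.lower}

Here stopping times refer to the filtration generated by the records and all the coins of the simulator. We use Wald's second identity \cite{CRT65}: if i.i.d.\ terms have mean zero and variance $\sigma^2$, and $M$ is a stopping time with finite mean, then their sum up to $M$ has second moment $\sigma^2\E[M]$.

\begin{lemma}[Score identity]\label{lem.score}
Let a simulator be exact for positive densities $g_h$, $|h|\le h_0$. Suppose that $|\log(g_h/g_0)-h\zeta|\le h^2\Psi$, where $\zeta$ and $\Psi$ are integrable under $g_0$. Let $M\ge M_n$ be a stopping time that is almost surely finite under every $g_h$ and has finite mean under $g_0$. Then, under $g_0$,
\[
\E\Big[\sum_{i\le M}\zeta(x_i)\,\Big|\,Y_1,\ldots,Y_n\Big]=\sum_{i\le n}\zeta(Y_i).
\]
\end{lemma}

\begin{proof}
Let $\ell_h=\log(g_h/g_0)$. Change of measure at time $M$, together with exactness, gives
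\[
\E\Big[\exp\sum_{i\le M}\ell_h(x_i)\,\Big|\,Y_1,\ldots,Y_n\Big]=\exp\sum_{i\le n}\ell_h(Y_i).
\]
By Jensen's inequality, $\E[\sum_{i\le M}\ell_h(x_i)\mid Y_1,\ldots,Y_n]\le\sum_{i\le n}\ell_h(Y_i)$. The sum $\sum_{i\le M}(|\zeta|+\Psi)(x_i)$ is integrable by Wald's first identity. Divide by $h$, and let $h\to0$ along a positive sequence and along a negative one. This gives the two inequalities that make up the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
All expectations are under $\theta_0$, and we may assume that $\E[M_N]<\infty$. Write $Y=(Y_1,\ldots,Y_N)$.

\emph{Step 1: the output tracks the input.}
Let $S_n=\sum_{i\le n}\zeta(x_i)$ and $S'_n=\sum_{i\le n}\zeta(Y_i)$. Lemma~\ref{lem.score} applies with $\Psi=Cs$, and shows that $S'_n$ is a conditional expectation of $S_{M_n}$. Hence
\[
\E[(S_{M_n}-S'_n)^2]=\E[S_{M_n}^2]-\E[(S'_n)^2]=\sigma^2\E[M_n-n].
\]
Wald's second identity also gives $\E[(S_{M_n}-S_n)^2]=\sigma^2\E[M_n-n]$. Let $w_i=\zeta(x_i)-\zeta(Y_i)$, and let $L$ be the $N\times N$ lower triangular matrix of ones. Since $(Lw)_n=S_n-S'_n$,
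\begin{equation}\label{eq.track}
\E\|Lw\|^2\le4\sigma^2\sum_{n=1}^N\E[M_n-n].
\end{equation}

\emph{Step 2: each record is hard to predict.}
For a function $\omega$ with $\E[\omega(x_1)]=0$, let $\hat\omega_i=\E[\omega(x_i)\mid(x_j)_{j\ne i},Y]$ and $u_i=\omega(x_i)-\hat\omega_i$. Let $\kappa=\max\{\sigma,z\}/6$. We will choose $\omega$ so that
\begin{equation}\label{eq.omega}
\E[\omega(x_1)^2]\le N^{1/4},\qquad \E[\hat\omega_i^2]\le2\eps^2,\qquad \E[u_i\zeta(x_i)]\ge\kappa .
\end{equation}
Condition on $(x_j)_{j\ne i}$, and let $Q_x$ be the law of $Y$ when $x_i=x$. Privacy gives $\chi^2(Q_x\|Q_{x'})\le\chi$ for all $x,x'$, where $\chi=e^{\eps^2}-1\le2\eps^2$.

If $z<3\sigma$, take $\omega=\zeta/\sigma$. Let $g(x)=\int\hat\omega_i\,dQ_x$. By Cauchy--Schwarz, $(g(x)-g(x'))^2\le\chi\Var_{Q_{x'}}(\hat\omega_i)$. Averaging over independent $x$ and $x'$ gives $2\Var g\le\chi(\E[\hat\omega_i^2]-\Var g)$. Also $\E[\hat\omega_i^2]=\E[\omega(x_i)g(x_i)]\le(\Var g)^{1/2}$. Together these give
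\[
\E[\hat\omega_i^2]\le\frac{\chi}{2+\chi}\le\min\{\eps^2,1/2\}.
\]
Hence $\E[u_i\zeta(x_i)]=\sigma(1-\E[\hat\omega_i^2])\ge\sigma/2\ge\kappa$.

If $z\ge3\sigma$, we may assume that $E=\{\zeta\ge z\}$ has probability $q\ge N^{-1/4}$, after replacing $e$ by $-e$ if necessary. Take $\omega=\one_E/q-1$, whose second moment is at most $1/q$. Then $\hat\omega_i=dQ_E/dQ-1$, where $Q$ is the mixture of the $Q_x$ and $Q_E$ is their mixture given $x\in E$. By joint convexity, $\E[\hat\omega_i^2]=\chi^2(Q_E\|Q)\le\chi$. Hence $\E[u_i\zeta(x_i)]\ge z-\sqrt2\,\sigma\ge z/2\ge\kappa$.

In both cases the bounds hold for each value of $(x_j)_{j\ne i}$, and averaging proves \eqref{eq.omega}.

\emph{Step 3: combining the two.}
The singular values of $L$ are (see, for example, \cite{HUU23})
\[
\lambda_j=\Big(2\sin\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\ge\frac N{\pi j},\qquad j=1,\ldots,N.
\]
Let $K=\lceil\sqrt N\rceil$, let $\Pi$ be the projection onto the first $K$ right singular vectors, and let $\Gamma=\Pi(L^\top L)^{1/2}$. Then $\Gamma$ is positive semidefinite, and $\tr\Gamma\ge N\log N/(2\pi)$.

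The variable $u_i$ is orthogonal to every square-integrable function of $(x_j)_{j\ne i}$ and $Y$. So $\E[u_iw_j]=0$ for $j\ne i$, and $\E[u_iw_i]=\E[u_i\zeta(x_i)]\ge\kappa$. Therefore
\[
\frac{\kappa N\log N}{2\pi}\le\E[u^\top\Gamma w]\le\big(\E\|\Pi u\|^2\big)^{1/2}\big(\E\|Lw\|^2\big)^{1/2}.
\]
The $\omega(x_i)$ are i.i.d.\ and centered, so \eqref{eq.omega} and $N\ge\eps^{-8}$ give
\[
\big(\E\|\Pi u\|^2\big)^{1/2}\le(KN^{1/4})^{1/2}+(2\eps^2N)^{1/2}\le(8\eps^2N)^{1/2}.
\]
With \eqref{eq.track}, we conclude that
\[
\frac1N\sum_{n=1}^N\E[M_n-n]\ge\frac{\kappa^2\log^2N}{128\pi^2\sigma^2\eps^2}.\qedhere
\]
\end{proof}

\subsection{Proof of the limitations}\label{app.limits}

\begin{proof}[Proof of Proposition~\ref{prop.limits}]
(a) The law of $(Y_1,\ldots,Y_n)$ restricted to the event $\{M_n=j\}$ depends only on the first $j$ records. It therefore changes by at most a factor $e^{\eps j}$ between any two inputs. So the KL divergence between the laws of $(M_n,Y_1,\ldots,Y_n)$ under $\theta$ and $\theta'$ is at most $\eps\,\E_\theta[M_n]$. By exactness and data processing, it is at least $nD_{KL}(f_\theta\|f_{\theta'})$.

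For (b) and (c), Cauchy--Schwarz gives $P(E)^2\le e^{\eps^2}Q(E)$ for neighbors and any event $E$. Consider an event of the form $\{M_1\le j,\ Y_1\in F\}$. Its probability depends only on the first $j$ records. Applying the inequality $j$ times shows that if this probability is positive on one input, then it is bounded away from zero over all inputs.

(b) For some $j$, the event $\{M_1\le j,\ |Y_1|\le j\}$ has positive probability on some input. But exactness gives $\Pr_\theta[|Y_1|\le j]\to0$ as $\theta\to\infty$, which is a contradiction.

(c) Suppose that $M_1$ is bounded. Then $\Pr_p[Y_1=1]$ is a polynomial in the success probability $p$. It equals $p$ on an interval, and hence everywhere. So the event $\{Y_1=1\}$ has probability one on the stream of ones and probability zero on the stream of zeros, which is again a contradiction.

(d) Suppose that $\E[M_1]<\infty$. Fix integers $j$ and $n$, and let $M=\max\{M_1,j\}$. Let $\zeta(x)\in\R^n$ have coordinates $\zeta_l(x)=\sqrt2\cos(2\pi lx)$. These are centered and orthonormal under the uniform law, and $1+h\zeta_l$ is in the model for small $|h|$. Applying Lemma~\ref{lem.score} to each coordinate gives
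\[
n=\sum_{i\le j}\E\langle\zeta(Y_1),\zeta(x_i)\rangle+\E\Big\langle\zeta(Y_1),\sum_{j<i\le M}\zeta(x_i)\Big\rangle .
\]
Let $Y'_1$ be the output when $x_i$ is replaced by an independent copy. Then $\langle\zeta(Y'_1),\zeta(x_i)\rangle$ has mean zero and second moment $n$. Given both inputs, the $\chi^2$ divergence between $Y_1$ and $Y'_1$ is at most $2$. By Cauchy--Schwarz, each term of the first sum is at most $\sqrt{2n}$. By Cauchy--Schwarz and Wald's second identity, the last term is at most $n\,(\E[(M_1-j)^+])^{1/2}$. Dividing by $n$ and letting $n\to\infty$ gives $\E[(M_1-j)^+]\ge1$ for every $j$. This contradicts $\E[M_1]<\infty$.
\end{proof}

\subsection{Proof of regularity}\label{app.models}

\begin{proof}[Proof of Proposition~\ref{prop.models}]
(i) Let $B=[0,1]$, $\Theta=\{0,1\}$ and $\ell=\log(f_1/f_0)$. Take the law with density $f_0$ as the base measure. Put $\phi=(1,\ell)$ and $\eta(\theta)=(-\log\E_0e^{\theta\ell},\theta)$. Since $e^{\theta\ell}\le1+e^\ell$, the moment assumption shows that $\eta\in C^3(B)$ and that (R2) holds. For (R3), let $\psi=\one\{\ell>0\}$, which has different means under the two hypotheses. Let $\vartheta$ be any smooth function into $[0,1]$ that sends these means to $0$ and $1$.

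(iii) After rescaling, the open set containing $B$ lies in $(0,1)^k$. Let $\rho$ be a smooth function with compact support in that open set and equal to one on $B$. Fix $\theta_0\in B$, take the law with density $f_{\theta_0}$ as the base measure, and let
\[
h_x(\theta)=\rho(\theta)\log\big(f_\theta(x)/f_{\theta_0}(x)\big).
\]
This is a function on the torus with $C^{k+4}$ norm at most $Cs_0(x)$. Let $\hat h_x(j)$ be its coefficients in the orthonormal basis $e_j(\theta)=\cos(2\pi j\cdot\theta)+\sin(2\pi j\cdot\theta)$, $j\in\mathbb Z^k$. Put
\[
\phi_j(x)=(1+\|j\|)^{k+4}\,\hat h_x(j),\qquad \eta_j=(1+\|j\|)^{-k-4}e_j .
\]
Parseval's identity gives $\|\phi(x)\|\le Cs_0(x)$, and $\sum_j\|\eta_j\|_{C^3}\le C\sum_j(1+\|j\|)^{-k-1}<\infty$. The series $\langle\eta(\theta),\phi(x)\rangle$ converges uniformly to $h_x(\theta)$. This proves (R1) and (R2).

For (R3), note that $\mu(\theta)=\E_\theta\psi$ is $C^3$ for every bounded $\psi$, by dominated convergence. At a point of $\Theta$, let $\psi$ be the score vector truncated at a high level. Then the Jacobian of $\mu$ at that point is close to the Fisher information, so $\mu$ is a $C^3$ diffeomorphism on an open neighborhood inside $B$. Finitely many such neighborhoods cover $\Theta$. The pairs in $\Theta^2$ that do not lie in a common neighborhood form a compact set. By identifiability, each such pair is separated by the mean of an indicator, and by compactness finitely many indicators suffice.

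Now let $\psi$ collect all these statistics. Then $\mu$ is injective on the compact set $\Theta$, so its inverse on $\mu(\Theta)$ is continuous. Hence each point of $\mu(\Theta)$ has a neighborhood carrying a $C^3$ map into $B$ that agrees with this inverse on $\mu(\Theta)$. Glue these maps with a smooth partition of unity, using a constant map away from $\mu(\Theta)$. Since $B$ is convex, the result is the required $\vartheta$.

(ii) Choose a polytope $B$ in the interior of the natural parameter space with $\Theta\subset\operatorname{int}B$. Then (R1) holds, with the constant coordinate of $\phi$ carrying the normalizer. By convexity of the exponential, $f^*$ is at most a constant times the sum of the densities at the vertices of $B$, which gives (R2). Minimality gives identifiability and nonsingular Fisher information, so (R3) follows as in (iii).
\end{proof}

\end{document}
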